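# Optimal dimension-free sample sizes for convex stochastic programming with sparse solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** When a stochastic program has a sparse solution, regularized sample average approximation (RSAA) is known to succeed with a sample size that is poly-logarithmic in the dimension and in the Lipschitz constant. We show that for convex programs the dimension can be removed while the Lipschitz constant stays inside the logarithm. Let σ be the noise level of the objective values and L the Euclidean Lipschitz constant. Then order $\sigma^2\epsilon^{-2}\sum_i\ln(1+L^2u_i^2/\sigma^2)$ samples suffice to come within ε of the objective value of any given feasible point u. No smoothness or strong convexity is needed, and the constraints may be any closed convex set. We prove a matching lower bound for every profile of the entries of u. This determines the dimension-free minimax sample size for sparse solutions and for all $\ell_q$ balls with $0<q\le2$. We also show that global RSAA solutions obey a dimension-free bound if the noise is bounded on one side. Without that condition, no symmetric penalty achieves a dimension-free bound logarithmic in L.

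**Keywords** Stochastic programming · Sample average approximation · Sparsity · Minimax sample complexity

**Mathematics Subject Classification** 90C15 · 90C25 · 62C20

## 1 Introduction

Consider the stochastic programming (SP) problem

$$\min_{x\in\mathcal X}\{F(x):=\mathbb E[f(x,W)]\},\tag{1}$$

where $\mathcal X\subseteq\mathbb R^p$ is nonempty, closed and convex. The function $f$ is known, and the law of $W$ is observed through i.i.d. samples $W^1,\dots,W^n$. Suppose that $f(x,W)$ is subgaussian with parameter $\sigma$ at each $x$, that $f(\cdot,W)$ has a Euclidean Lipschitz constant of order $L$, and for the moment that $\mathcal X\subseteq[0,R]^p$. The sample average approximation (SAA) minimizes $F_n(x):=\frac1n\sum_jf(x,W^j)$. At a fixed confidence level, it returns an $\epsilon$-optimal solution once

$$n\gtrsim\frac{\sigma^2p}{\epsilon^2}\ln\frac{LR}{\epsilon};\tag{2}$$

see [16] and [11, Eq. (19)].

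Liu, Wang, Yao, Li and Ye [11] studied problems whose solution has only $s\ll p$ nonzero entries. Their regularized SAA (RSAA) adds the minimax concave penalty:

$$\min_{x\in\mathcal X}\;F_n(x)+\sum_{i=1}^pP_\lambda(x_i),\qquad P_\lambda(\tau):=\int_0^\tau\frac{(a\lambda-t)_+}{a}\,dt.\tag{3}$$

For its global solutions they proved that, apart from curvature factors, it suffices to take

$$n\gtrsim\frac{\sigma^2s}{\epsilon^3}\Big(\ln\frac{pLR}{\epsilon}\Big)^{1.5}.\tag{4}$$

Their motivation was that a user who knew the support could replace $p$ by $s$ in (2). That user would face a bound which contains no $p$ and is logarithmic in $L$. In (4), the two quantities sit in the same logarithm. We ask whether $p$ has to be there at all.

Known results achieve one of these two properties at a time. Later analyses of penalized or cardinality-constrained SAA [12, 17] strengthen [11] in several ways but retain $\ln p$. Stochastic approximation (SA) [13] and Tikhonov-regularized SAA [10, 14] are free of $p$, but their bounds are of order $sL^2R^2/\epsilon^2$. Uniform convergence cannot give both properties, because it requires $n\gtrsim\ln p$ even over 1-sparse vectors with $\sigma=L=R=1$ [14].

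We show that both are attainable when $f(\cdot,W)$ is convex. Define

$$\mathcal D(u):=\sum_i\ln\Big(1+\frac{L^2u_i^2}{\sigma^2}\Big).\tag{5}$$

We introduce a branching stochastic approximation (BSA). For any $u\in\mathcal X$ and $\epsilon\le\sigma$, its output satisfies $F(\hat x)\le F(u)+\epsilon$ with probability at least $1-\alpha$ once

$$n\gtrsim\frac{\sigma^2}{\epsilon^2}\Big(\mathcal D(u)+\ln\frac4\alpha\Big).\tag{6}$$

The method needs no information about $u$. Conversely, in high dimension every method needs order $\sigma^2\mathcal D(u)/\epsilon^2$ samples, even if it is told the nonzero values of the solution and lacks only their positions. For sparse solutions, the sample size is therefore of the exact order

$$\frac{\sigma^2s}{\epsilon^2}\ln\Big(1+\frac{L^2R^2}{\sigma^2}\Big).\tag{7}$$

For small $\epsilon$, this is no more than (2) asks of an SAA that is given the support. For solutions in an $\ell_1$ ball of radius $\rho\ge\sigma/L$, the exact order is $\sigma L\rho/\epsilon^2$, compared with the SA bound $L^2\rho^2/\epsilon^2$.

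We then return to the RSAA. If $F(x)-f(x,w)\le M$ everywhere, its global solutions also satisfy a bound that is free of $p$ and logarithmic in $L$. Table 1 collects these estimates.

**Table 1** Sample sizes for an $s$-sparse solution with entries at most $R$, at a fixed confidence level

| Method | $n\gtrsim$ | Free of $p$ | Poly-logarithmic in $L$ | Needs convexity |
|---|---|---|---|---|
| SAA [16] | $\frac{\sigma^2p}{\epsilon^2}\ln\frac{LR}\epsilon$ | × | ✓ | × |
| RSAA [11] | $\frac{\sigma^2s}{\epsilon^3}(\ln\frac{pLR}\epsilon)^{1.5}$ | × | ✓ | × |
| SA, Tikhonov SAA [10, 13, 14] | $\frac{sL^2R^2}{\epsilon^2}$ | ✓ | × | ✓ |
| BSA (Theorems 1 and 2), optimal | $\frac{\sigma^2s}{\epsilon^2}\ln(1+\frac{L^2R^2}{\sigma^2})$ | ✓ | ✓ | ✓ |
| RSAA (Theorem 3) | $\frac{\sigma^2s}{\epsilon^2}\ln\frac{nsLR}\epsilon+\frac{Ms}\epsilon$ | ✓ | ✓ | ✓ |

The closest precedent for (6) is due to Dalalyan and Tsybakov [5]; see also [7] for online least squares. Their oracle inequality contains the functional $\sum_i\ln(1+|u_i|/\tau)$. It requires a condition of exp-concavity type and a risk that is smooth or well approximated by a smooth one. Its remainder is proportional to $\tau^2$ times the trace of a Hessian bound. Smoothing a general Lipschitz function produces a trace that grows with $p$, so this approach does not yield (6).

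Three other results are related. The regret bound of [4] depends on the gradients essentially through their components along $u$ for favorable sequences, but is otherwise linear in their size. The lower bound of [1] for sparse SP contains $\ln p$, but it concerns gradients bounded coordinate-wise, for which $L$ grows with $p$. Finally, [2] accelerates Euclidean-Lipschitz optimization over the $\ell_1$ ball, counting exact oracle calls rather than samples. To our knowledge, neither (6) nor a bound for (3) that is free of $p$ and logarithmic in $L$ has appeared before.

Section 2 gives the assumptions and the scheme. Section 3 states the results, and Sect. 4 proves them. Section 5 discusses computation, and Sect. 6 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, and $\Pi_{\mathcal K}$ for the Euclidean projection onto $\mathcal K$. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. Ties are broken by fixed rules.

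## 2 Settings and the branching scheme

### 2.1 Assumptions

The function $f$ is jointly measurable, and $\sigma,L>0$.

**Assumption A**

- **A.1** For all $x\in\mathcal X$ and $t\in\mathbb R$, $\;\mathbb E\exp(t[f(x,W)-F(x)])\le\exp(\sigma^2t^2/2)$.
- **A.2** Each $f(\cdot,w)$ is $G(w)$-Lipschitz on $\mathcal X$, where $\mathbb E\exp(G(W)^2/L^2)\le e$.
- **A.3** Each $f(\cdot,w)$ is convex.

These conditions follow from Assumptions A.1, A.2 and A.5 of [11]. There $G(W)$ is subgaussian with mean $L_\mu$ and parameter $\sigma_L$, and one may take $L^2=8(L_\mu^2+\sigma_L^2)$. Let $g(x,w)$ be the least-norm subgradient of $f(\cdot,w)$ at $x$, relative to $\mathcal X$. It satisfies $\|g(x,w)\|\le G(w)$.

The following conditions are used only for the RSAA. The first two are also imposed in [11].

**Assumption B**

- **B.1** $\mathcal X=\prod_i[0,R_i]$ with $1\le R_i\le R$.
- **B.2** Each $f(\cdot,w)$ is twice differentiable, with $\partial^2f/\partial x_i^2\le L_{\mathcal H}$ for all $i$.
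- **B.3** $F(x)-f(x,w)\le M$ for all $x$ and $w$.

### 2.2 Branching stochastic approximation

Put $m:=\lfloor n/2\rfloor$ and $r:=\sigma/L$. For a *center* $c\in\mathbb R^p$ and an integer *budget* $d\ge1$, the *run* from $c$ is

$$x^1=\Pi_{\mathcal X}(c),\qquad x^{t+1}=\Pi_{\mathcal X}\Big(x^t-\frac{\sigma}{L^2}\sqrt{\frac dm}\;g(x^t,W^t)\Big),\quad t=1,\dots,m.$$

It returns a candidate $\bar x(c,d):=\frac1m\sum_{t=1}^mx^t$ and a displacement $z(c,d):=x^{m+1}-c$. All runs use the same $m$ samples.

The nodes of the tree $\mathcal T_d$ are labeled by a center $c$ and a cost $\omega$. The root is $(0,0)$. A node $(c,\omega)$ has one child for each way of making the following choices:

1. Choose integers $k,\ell\ge1$ with $\omega+k\ell\le d$.
2. Choose $\ell$ indices among the $\min\{p,2^{9k}\ell\}$ indices with the largest $|z_i(c,d)|$.
3. At each chosen index, replace $c_i$ by an element of $\{jr:j\in\mathbb Z,\ |j|\le2^k\}$.

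The child has the modified center and cost $\omega+k\ell$.

Fix a maximal budget $\bar d\le m$; the default is $\bar d=m$. Let $F'(x):=\frac1m\sum_{j=m+1}^{2m}f(x,W^j)$. The BSA outputs the candidate $\hat x$ that minimizes

$$F'(\bar x(c,d))+6\sigma\sqrt{d/m}\tag{8}$$

over all $d\le\bar d$ and all centers $c$ in $\mathcal T_d$.

## 3 Major results

Theorems 1 and 2 give matching upper and lower bounds. Theorem 3 treats the RSAA. Propositions 1 and 2 show that convexity and Assumption B.3, respectively, cannot be dropped.

### 3.1 Optimal sample size estimates

**Theorem 1** *Suppose that Assumption A holds. Let $u\in\mathcal X$ and $\alpha\in(0,1)$ satisfy $2[\mathcal D(u)+\ln(4/\alpha)]\le\bar d$. Then, with probability at least $1-\alpha$,*

$$F(\hat x)-F(u)\le50\,\sigma\sqrt{\frac{\mathcal D(u)+\ln(4/\alpha)}n}.$$

*In particular, if $\bar d=m$, $0<\epsilon\le\sigma$ and $n\ge2500\,\sigma^2\epsilon^{-2}[\mathcal D(u)+\ln(4/\alpha)]$, then $F(\hat x)\le F(u)+\epsilon$ with probability at least $1-\alpha$.*

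*Proof* See Sect. 4.2.3. □

Below, a *method* is any measurable, possibly randomized map from the sample to $\mathcal X$. It may depend on $f$, $\mathcal X$, $\sigma$ and $L$.

**Theorem 2** *Let $u\in(0,R]^s$, $p\ge s(5+L^2R^2/\sigma^2)$, $\mathcal X=[0,R]^p$ and $n\ge\max\{1,\mathcal D(u)\}$. There are a function $f$ and finitely many laws of $W$ with the following properties.*

1. *Under each law, Assumption A holds, and $F$ has a minimizer whose nonzero entries are $u_1,\dots,u_s$ in some order.*
2. *For every method $\tilde x$, there is one of these laws under which, with probability at least $1/4$,*
$$F(\tilde x)-\min_{\mathcal X}F>\frac\sigma{125}\sqrt{\frac{\mathcal D(u)}n}.$$

*Proof* See Sect. 4.2.4. □

Given a class of vectors, consider all problems, in all dimensions, that satisfy Assumption A and have a minimizer in the class. Let $n^*$ be the least sample size at which some method is $\epsilon$-optimal with probability at least $0.9$ on all of them.

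**Corollary 1** *Let $\epsilon\le\sigma/200$.*

1. *For the class $\{\|x\|_0\le s,\ \|x\|_\infty\le R\}$ with $LR\sqrt s\ge\sigma$, the quantity $n^*$ equals (7) up to absolute constants.*
2. *For the class $\{\|x\|_q\le\rho\}$ with $0<q\le2$ and $L\rho\ge\sigma$, the quantity $n^*$ equals $\sigma^{2-q}(L\rho)^q/\epsilon^2$ up to constants depending only on $q$.*

*Proof* Theorem 2 gives $n^*\ge\sigma^2\mathcal D(u)/(125\epsilon)^2$ for each nonnegative $u$ in the class. Sample sizes below $\mathcal D(u)$ are excluded by applying that theorem with $n=\lceil\mathcal D(u)\rceil$, since a method may ignore samples. Theorem 1 gives $n^*\lesssim\sigma^2(1+\sup\mathcal D)/\epsilon^2$, with the supremum taken over the class.

In Part 1, $\sup\mathcal D=s\ln(1+L^2R^2/\sigma^2)\ge\ln2$. In Part 2, the inequality $\ln(1+t^2)\le\frac2q|t|^q$ gives $\sup\mathcal D\le\frac2q(L\rho/\sigma)^q$. A vector with $\lfloor(L\rho/\sigma)^q\rfloor$ entries equal to $\sigma/L$ attains this order. □

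*Remark 1* The point $u$ in Theorem 1 need not be optimal. If a sparse point is $\hat\varepsilon$-optimal, as in [11], then the BSA is $(\epsilon+\hat\varepsilon)$-optimal, and the sample size does not depend on $\hat\varepsilon$.

*Remark 2* In the proof of Theorem 2, each entry of size $R\ge\sigma/L$ is hidden among about $L^2R^2/\sigma^2$ coordinates. Theorem 1 says that additional coordinates cannot make the problem harder by more than a constant factor. If $L$ grows polynomially with $p$, then (7) recovers the familiar order $s\ln p$.

A standard packing argument shows that $\ln p$ is necessary without convexity.

**Proposition 1** *Let $1\le s<p$, $N=\binom ps$ and $n\ge\ln N$. There is a family of problems on $[0,1]^p$ with $s$-sparse minimizers that satisfy A.1, A.2 and Assumption B, with $\sigma=1$, $L=4$, $L_{\mathcal H}=24$ and $M=2$. On one of them, any given method has a gap of at least $\frac14\sqrt{\ln N/n}$ with probability at least $1/3$.*

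*Proof* See Sect. 4.2.6. □

### 3.2 Sample size estimates for global RSAA solutions

**Theorem 3** *Suppose that Assumptions A and B hold. Let $s\ge1$, $0<\epsilon\le\sigma$ and $\alpha\in(0,1)$, and let $u\in\mathcal X$ have $\|u\|_0\le s$. Choose $a,\lambda>0$ with $aL_{\mathcal H}<1$, $a\lambda\le1$ and $a\lambda^2=\epsilon/(4s)$. Put $Q:=1+16sLR/\epsilon$. If*

$$n\ge\max\Big\{\frac{256\sigma^2}{\epsilon^2}\Big(s\ln(2nQ)+\ln\frac4\alpha\Big),\ \frac{16Ms}\epsilon\Big\},\tag{9}$$

*then, with probability at least $1-\alpha$, every global solution $x^*$ of (3) satisfies $F(x^*)\le F(u)+\epsilon$.*

*Proof* See Sect. 4.2.5. □

The conditions on $(a,\lambda)$ can always be met by taking $a$ small.

**Proposition 2** *Let $n\ge1$, $\epsilon>0$, $K=50n\epsilon$ and $p\ge1+\max\{50n,4K^2e^{2K^2}\}$. There is a problem satisfying Assumptions A and B, with $\sigma=R=1$, $L=4K$, $M=K$ and some finite $L_{\mathcal H}$, that has the following property. For every sample and every permutation-invariant penalty $\mathcal R:\mathcal X\to\mathbb R$, each global minimizer $x^*$ of $F_n+\mathcal R$ satisfies $F(x^*)>F(e_1)+\epsilon/2$, where $e_1$ is the first unit vector.*

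*Proof* See Sect. 4.2.7. □

*Remark 3* The penalty in Proposition 2 may depend on the sample. It therefore covers (3), the Lasso and Tikhonov regularization under any tuning rule. All of them fail with $n=L/(200\epsilon)$ samples. For $\epsilon\le1\le L$, the BSA needs only order $\epsilon^{-2}\ln(1+L^2)$ samples on the same problem. The proposition also shows that a term of order $M/\epsilon$ in (9) is necessary. A failure of all regularizers was shown in [8] in a different setting, where only $F$ is required to be convex.

## 4 Technical proofs

In the proofs of Theorems 1 and 2, and in Lemmas 1, 3 and 4, we normalize $\sigma=L=r=1$. To do so, replace $f(x,w)$ by $f(rx,w)/\sigma$ and $\mathcal X$ by $\mathcal X/r$. Then $\mathcal D(u)=\sum_i\ln(1+u_i^2)$.

### 4.1 Some preliminary results

We use two consequences of Markov's inequality. First, let $\Delta_1,\dots,\Delta_m$ be adapted random variables whose conditional moment generating functions are at most $e^{v^2t^2/2}$. Then, for $y>0$,

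$$\mathbb P\Big[\sum_j\Delta_j>v\sqrt{2my}\Big]\le e^{-y}.\tag{10}$$

Second, under A.2 and for any number $m$ of samples,

$$\mathbb P\Big[\sum_{j=1}^mG(W^j)^2>L^2(m+y)\Big]\le e^{-y}.\tag{11}$$

The next lemma is the usual SA estimate [13] combined with the online-to-batch argument of [3]. We retain the final distance term, which is normally discarded.

**Lemma 1** *Suppose that Assumption A holds. Fix $u\in\mathcal X$, $c\in\mathbb R^p$ and $d\ge1$, and write $z=z(c,d)$. With probability at least $1-e^{-d}$,*

$$F(\bar x(c,d))-F(u)\le\frac{2\langle z,u-c\rangle-\|z\|^2}{2\sqrt{dm}}+\sqrt{\frac dm}\Big(\frac1{2m}\sum_{t=1}^mG(W^t)^2+\sqrt8\Big).\tag{12}$$

*Proof* Let $\eta=\sqrt{d/m}$. Convexity and nonexpansiveness of the projection give

$$f(x^t,W^t)-f(u,W^t)\le\frac{\|x^t-u\|^2-\|x^{t+1}-u\|^2}{2\eta}+\frac\eta2G(W^t)^2.$$

Summed over $t$, the numerators total at most

$$\|c-u\|^2-\|c+z-u\|^2=2\langle z,u-c\rangle-\|z\|^2.$$

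Put $\Delta_t=[F(x^t)-f(x^t,W^t)]+[f(u,W^t)-F(u)]$. The point $x^t$ depends only on earlier samples. By A.1 and the Cauchy–Schwarz inequality, (10) applies with $v=2$. Hence $\sum_t\Delta_t\le\sqrt{8md}$ with probability at least $1-e^{-d}$. Add the two estimates, divide by $m$, and use the convexity of $F$. □

We also need a form of Fano's inequality.

**Lemma 2** *Let $N\ge2$, and let $\mathbb P_1,\dots,\mathbb P_N,\mathbb Q$ be probability measures with $\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le\frac1{16}\ln N$ for all $j$. Then every random probability vector $(\phi_1,\dots,\phi_N)$ satisfies $\frac1N\sum_j\mathbb E_j\phi_j\le\frac23$.*

*Proof* The Donsker–Varadhan inequality and the bound $N^t\le1+(N-1)t$ on $[0,1]$ give

$$(\ln N)\,\mathbb E_j\phi_j\le\mathrm{KL}(\mathbb P_j\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}N^{\phi_j}\le\tfrac1{16}\ln N+\ln\big(1+(N-1)\mathbb E_{\mathbb Q}\phi_j\big).$$

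By concavity, the average over $j$ of the last term is at most $\ln(2-1/N)\le0.6\ln N$. Finally, $0.6+\frac1{16}<\frac23$. □

### 4.2 Proof of major results

#### 4.2.1 Sketch of proof

*Step 1.* Lemma 3 shows that $\mathcal T_d$ has $e^{O(d)}$ nodes in every dimension. The second half of the sample can therefore select among them.

*Step 2.* By (12), a run can be poor only if its displacement is correlated with the missing part $u-c$. Lemma 4 shows that some missing entries of $u$ must then be among the largest coordinates of the displacement. Some child fills them in. Hence one branch of the tree ends in a good run.

*Step 3.* The centers on this branch belong to a small family that does not depend on the sample. This allows all runs to share their samples, and Theorem 1 follows.

*Step 4.* Theorem 2 hides each large entry, or group of small entries, among suitably many copies. Theorem 3 uses a variant of Step 2 to reconstruct an RSAA solution from a few samples.

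#### 4.2.2 Two lemmas on the tree

Both lemmas are deterministic and hold for an arbitrary map $c\mapsto z(c,d)$. The argument is similar in spirit to the fingerprint method of Kleitman and Winston [9].

**Lemma 3** *The tree $\mathcal T_d$ has at most $e^{12d}$ nodes.*

*Proof* For given $(k,\ell)$, the number of children of a node is at most

$$\binom{2^{9k}\ell}{\ell}(2^{k+1}+1)^\ell\le\big(2.5e\cdot2^{10k}\big)^\ell\le2^{13k\ell}.$$

Give a node of cost $\omega$ the mass $2^{-15\omega}$. The ratio of the total mass of its children to its own mass is at most

$$\sum_{k,\ell\ge1}4^{-k\ell}\le\sum_{k,\ell\ge1}4^{-(k+\ell-1)}=\frac49.$$

The whole tree therefore has mass less than 2. Each node has mass at least $2^{-15d}$, so there are at most $2^{15d+1}\le e^{12d}$ nodes. □

Fix $u\in\mathbb R^p$ and let $S:=\{i:|u_i|>1\}$. For $i\in S$, define the integer $k_i\ge1$ by $2^{k_i-1}<|u_i|\le2^{k_i}$. Set

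$$\kappa:=\sum_{i\in S}k_i+\sum_{i\notin S}u_i^2.$$

We have $2^{k_i}<2|u_i|\le1+u_i^2$ for $i\in S$, and $t\le\log_2(1+t)$ on $[0,1]$. Thus

$$|S|\le\kappa\le\mathcal D(u)/\ln2.\tag{13}$$

For $T\subseteq S$, let $c^T$ be the vector obtained by rounding each entry of $u_T$ to the nearest integer.

**Lemma 4** *If $d\ge\kappa$, then $\mathcal T_d$ contains a center $c^T$, with $T\subseteq S$, whose displacement $z=z(c^T,d)$ satisfies*

$$2\langle z,u-c^T\rangle-\|z\|^2\le2d.\tag{14}$$

*Proof* Consider the sets $T\subseteq S$ for which $(c^T,\sum_{i\in T}k_i)$ labels a node. The empty set is one of them. Take a maximal such $T$, and put

$$v:=u-c^T,\qquad I:=\{i\in S\setminus T:z_iu_i>1\}.$$

We bound $2z_iv_i$ in four cases.

- If $i\notin S$, then $2z_iv_i\le z_i^2/2+2u_i^2$.
- If $i\in T$, then $|v_i|\le1/2$, so $2z_iv_i\le z_i^2/2+2k_i$.
- If $i\in S\setminus(T\cup I)$, then $2z_iv_i\le2\le2k_i$.
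- The sum over $i\in I$ is at most $2\|z\|\,\|u_I\|$.

Adding these bounds gives

$$2\langle z,v\rangle-\|z\|^2\le2\kappa+2\|z\|\,\|u_I\|-\tfrac12\|z\|^2.$$

Suppose that (14) fails. Then $0<\|z\|<4\|u_I\|$.

Let $I_k:=\{i\in I:k_i=k\}$. Since $\sum_{k\ge1}2^{-k}=1$, some $k$ satisfies $\|u_{I_k}\|^2\ge2^{-k}\|u_I\|^2$. With $\ell:=|I_k|\ge1$, we obtain

$$\|z\|^2<16\cdot2^k\|u_{I_k}\|^2\le16\cdot8^k\ell.$$

The number of indices with $|z_i|>2^{-k}$ is therefore less than $16\cdot32^k\ell\le2^{9k}\ell$. Every $i\in I_k$ is such an index, because $|z_i|>1/|u_i|\ge2^{-k}$. Hence $I_k$ is an admissible choice of indices in the branching rule.

For $i\in I_k$, the integer nearest to $u_i$ has absolute value at most $2^k$. Moreover, $\sum_{i\in T}k_i+k\ell\le\kappa\le d$. The node therefore has a child labeled $(c^{T\cup I_k},\sum_{i\in T\cup I_k}k_i)$. This contradicts the maximality of $T$. □

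#### 4.2.3 Proof of Theorem 1

Let $\beta:=\ln(4/\alpha)>1$ and $d:=\lceil\kappa+\beta\rceil$. By (13),

$$\beta\le d\le2(\mathcal D(u)+\beta)\le\bar d\le m.$$

Consider three events.

(i) $\sum_{t\le m}G(W^t)^2\le2m$. By (11), this fails with probability at most $\alpha/4$.

(ii) Inequality (12) holds at $c=c^T$ for every $T\subseteq S$. These centers are nonrandom, and their runs are defined whether or not they occur in the tree. By Lemma 1 and (13), the event fails with probability at most $2^{|S|}e^{-d}\le\alpha/4$.

(iii) For every $d'\le\bar d$ and every candidate $x$ from $\mathcal T_{d'}$,

$$|F'(x)-F(x)|\le\sqrt{2(13d'+\beta)/m}\le6\sqrt{d'/m}+\sqrt{2\beta/m}.$$

Condition on the first $m$ samples, which fixes all candidates. By (10) and Lemma 3, this event fails with probability at most $\sum_{d'\ge1}2e^{12d'}e^{-13d'-\beta}\le\alpha/2$.

Suppose that all three events occur. Let $\bar x$ be the candidate of the center supplied by Lemma 4. By (i), (ii) and (14),

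$$F(\bar x)-F(u)\le(2+\sqrt8)\sqrt{d/m}\le5\sqrt{d/m}.$$

By (iii) and the selection rule (8),

$$F(\hat x)\le F'(\bar x)+6\sqrt{d/m}+\sqrt{2\beta/m}\le F(\bar x)+12\sqrt{d/m}+2\sqrt{2\beta/m}.$$

Since $\beta\le d$, it follows that $F(\hat x)-F(u)\le20\sqrt{d/m}$. The theorem now follows from $d\le2(\mathcal D(u)+\beta)$, $m\ge n/3$ and $20\sqrt6<50$. □

#### 4.2.4 Proof of Theorem 2

*Groups.* Let each entry $u_i\ge1$ form a group of its own. Collect the other entries greedily into groups with squared norm in $[1,2)$. A remainder of squared norm less than 1 may be left. Merge it into an existing group, or make it the only group if none exists. Let $\nu_h$ be the norm of group $h$, and define

$$N_h:=\lceil1+\nu_h^2\rceil\ge2,\quad b_h:=\frac{\nu_h}{\sqrt{N_h}}\le1,\quad b:=\min_hb_h,\quad\Lambda:=\sum_h\ln N_h.$$

We claim that

$$b^2\Lambda\ge\mathcal D(u)/12,\qquad\Lambda\le2\max\{1,\mathcal D(u)\}.\tag{15}$$

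If the remainder is the only group, then $\Lambda=\ln2$ and $b^2=\|u\|^2/2\ge\mathcal D(u)/2$, so (15) holds.

Otherwise every $\nu_h\ge1$, and $b^2\ge1/3$. Before the merge, group $h$ contributes at most $2\ln N_h$ to $\mathcal D(u)$, because $t\le2\ln(1+t)$ on $[0,2]$. The remainder contributes at most $1\le2\Lambda$. Thus $\mathcal D(u)\le4\Lambda$, which gives the first inequality. The second follows from

$$\ln N_h\le\ln(2+\nu_h^2)\le2\ln(1+\nu_h^2)\le2\sum_{i\in\text{group }h}\ln(1+u_i^2).$$

*The problems.* Since $N_h\le5+R^2$, there are vectors $v_{h,j}\in[0,R]^p$, $1\le j\le N_h$, with pairwise disjoint supports, such that $v_{h,j}$ is a copy of group $h$. Let $\mathcal K\subseteq\mathcal X$ be the set of points $\sum_{h,j}\phi_{h,j}v_{h,j}$ in which each $\phi_h$ is a probability vector.

Put $\pi_h:=\ln N_h/\Lambda$ and $\delta:=\frac14\sqrt{\Lambda/n}$. By (15), $\delta<1$. The laws are indexed by $\theta\in\prod_h\{1,\dots,N_h\}$. To generate $W$, first draw $h$ with probability $\pi_h$. Then draw independent signs $\xi_1,\dots,\xi_{N_h}$, all unbiased except that $\mathbb E\xi_{\theta_h}=\delta$. Define

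$$W:=-\frac1{\nu_h\sqrt{N_h}}\sum_j\xi_jv_{h,j},\qquad f(x,w):=\min_{y\in\mathcal K}\{\langle w,y\rangle+\|x-y\|\}.$$

Then $\|W\|=1$. For $y\in\mathcal K$ with coefficients $\phi$, we have $\langle W,y\rangle=-b_h\sum_j\xi_j\phi_{h,j}\in[-1,1]$. Hence $f(\cdot,W)$ is convex, is 1-Lipschitz, and differs from $\operatorname{dist}(\cdot,\mathcal K)$ by at most 1. Assumption A follows, with A.1 given by Hoeffding's lemma.

For $y\in\mathcal K$,

$$\|x-y\|\ge\|\Pi_{\mathcal K}x-y\|\ge\langle W,\Pi_{\mathcal K}x-y\rangle.$$

Thus $f(x,W)\ge\langle W,\Pi_{\mathcal K}x\rangle$, with equality for $x\in\mathcal K$. Taking expectations shows that $\sum_hv_{h,\theta_h}$ minimizes $F$, which proves Part 1. It also shows that, if $\phi$ denotes the coefficients of $\Pi_{\mathcal K}\tilde x$, then

$$F(\tilde x)-\min F\ge\delta bZ,\qquad Z:=\sum_h\pi_h(1-\phi_{h,\theta_h})\in[0,1].$$

*The information bound.* Fix $h$ and all components of $\theta$ other than $\theta_h$. Let $\mathbb Q$ be the law of the sample when all signs of group $h$ are unbiased. The divergence of a sign with mean $\delta$ from an unbiased sign is at most $\delta^2$. For each value of $\theta_h$, the divergence of the sample law from $\mathbb Q$ is therefore at most $n\pi_h\delta^2=\frac1{16}\ln N_h$. Independent randomization by the method does not change it.

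By Lemma 2, $\mathbb EZ\ge1/3$ when $\theta$ is uniform, and hence for some fixed $\theta$. Since $Z\le1$, this implies $\mathbb P[Z>1/9]\ge1/4$. On that event, (15) shows that the gap exceeds

$$\frac{\delta b}9\ge\frac1{36\sqrt{12}}\sqrt{\frac{\mathcal D(u)}n}\ge\frac1{125}\sqrt{\frac{\mathcal D(u)}n}.\qquad\square$$

#### 4.2.5 Proof of Theorem 3

The proof combines sample compression [6] with the selection of coordinates by large partial derivatives, as in [15]. Let $\mu:=a\lambda^2/2=\epsilon/(8s)$ and $\beta:=\ln(4/\alpha)$. Then $Q=1+2LR/\mu$, and $\beta\le n$ by (9).

As observed in [11], no entry of $x^*$ lies in $(0,a\lambda)$. Such an entry would be interior, and the objective's second derivative along it would be at most $L_{\mathcal H}-1/a<0$. The penalty at $x^*$ therefore equals $\mu\|x^*\|_0$. At any $x$ it is at most $\mu\|x\|_0$. Hence

$$F_n(x^*)+\mu\|x^*\|_0\le F_n(x)+\mu\|x\|_0\quad\text{for all }x\in\mathcal X.\tag{16}$$

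*Words.* Let $\tau:=\mu/(4LQ)$. A *letter* is a triple $(j,\varrho,v)$, where $j\le n$ and $\varrho\le4nQ^2$ are positive integers and $v\in\tau\mathbb Z\cap[0,R]$. Since $1+R/\tau\le2Q^2$, there are at most $A:=8n^2Q^4$ letters.

A word is decoded by starting from $y=0$ and reading its letters in order. On reading $(j,\varrho,v)$, find the index $i$ of the $\varrho$-th largest entry of $g(y,W^j)$ in absolute value, and set $y_i=\min\{v,R_i\}$. If $\varrho>p$, do nothing.

A fixed word of length $k$ decodes to a point $y\in\mathcal X$ that depends on at most $k$ samples. Bound their contribution to $F(y)-F_n(y)$ by B.3, and apply (10) conditionally to the other samples. With $t_k:=k\ln(2A)+\beta$, we obtain, except with probability $e^{-t_k}$,

$$F(y)-F_n(y)\le\frac{kM}n+\sigma\sqrt{\frac{2t_k}n}\le\frac{kM}n+\frac\epsilon8+\frac{4\sigma^2t_k}{n\epsilon}\le\mu k+\frac\epsilon4.\tag{17}$$

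The last step uses (9) and $\ln(2A)\le4\ln(2nQ)$. Since $\sum_{k\ge0}A^ke^{-t_k}=\alpha/2$, inequality (17) holds for all words with probability at least $1-\alpha/2$.

By (9), (10) and (11), each of the inequalities

$$F_n(u)\le F(u)+\epsilon/4,\qquad\sum_{j=1}^nG(W^j)^2\le4nL^2$$

fails with probability at most $\alpha/4$. Assume from now on that both hold, together with (17) for all words. Then $F_n$ is $2L$-Lipschitz. Also, $F$ is $L$-Lipschitz by A.2 and Jensen's inequality.

*Encoding a solution.* Let $S^*$ be the support of $x^*$ and $k:=|S^*|$. Taking $x=0$ in (16) gives $\mu k\le2LR\sqrt k$, so $\sqrt k\le Q$. Round each entry of $x^*$ down to $\tau\mathbb Z$ and call the result $y$. Then $\|y-x^*\|\le\mu/(4L)$.

Let $T\subsetneq S^*$. By B.1, $y_T$ is feasible. Put $\gamma:=\frac1n\sum_jg(y_T,W^j)$, so that $\|\gamma\|\le2L$. By (16) and convexity,

$$-\mu|S^*\setminus T|\ge F_n(x^*)-F_n(y_T)\ge\langle\gamma,x^*-y_T\rangle\ge-\frac\mu2-R\sum_{i\in S^*\setminus T}|\gamma_i|.$$

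Some $i\in S^*\setminus T$ therefore has $|\gamma_i|\ge\mu/(2R)$, and then some $j$ has $|g_i(y_T,W^j)|\ge\mu/(2R)$. Since $\|g(y_T,W^j)\|^2\le4nL^2$, this entry has rank at most $4nQ^2$. Thus one letter turns $y_T$ into $y_{T\cup\{i\}}$. By induction, $y$ is decoded from a word of length $k$.

Applying (17) to $y$, and then (16) with $x=u$, yields

$$F(x^*)\le F_n(x^*)+3L\|y-x^*\|+\mu k+\frac\epsilon4\le F_n(u)+\mu(s+1)+\frac\epsilon4\le F(u)+\epsilon.\qquad\square$$

#### 4.2.6 Proof of Proposition 1

Let $V$ be the set of the $N$ zero-one vectors with $s$ ones. For $w\in\{\pm1\}^V$, define

$$f(x,w):=-\sum_{v\in V}w_v\,(1-4\|x-v\|^2)_+^3.$$

The summands have disjoint supports. Direct differentiation gives $|f|\le1$, $\|\nabla f\|\le4$ and $|\partial^2f/\partial x_i^2|\le24$. This verifies the stated assumptions.

For $\theta\in V$, let the signs $W_v$ be independent and unbiased, except that $\mathbb EW_\theta=\delta:=\frac14\sqrt{\ln N/n}$. Then $\theta$ minimizes $F$. The gap equals $\delta$ whenever the element of $V$ nearest to the output is not $\theta$. The divergence of the sample law from the unbiased one is at most $n\delta^2=\frac1{16}\ln N$. Apply Lemma 2 with $\phi$ the indicator of the nearest element. □

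#### 4.2.7 Proof of Proposition 2

Let $\mathcal X=[0,1]^p$, and let $W$ be uniform on $\{2,\dots,p\}$. For $x\in\mathbb R_+^p$, put

$$f^0(x,w):=-10\epsilon x_1+K(\|x\|-1)_+-K\min\{x_w,\,2-\|x\|\}+\frac K{p-1}\sum_{i\ge2}x_i.$$

This function is convex and $4K$-Lipschitz. Write $F^0$ for its mean and $F^0_n$ for its sample average.

*The noise.* If $\|x\|\ge2$, then $f^0(x,W)$ is not random. Otherwise $Y:=K\min\{x_W,2-\|x\|\}$ lies in $[0,K]$, and $\mathbb EY^2\le4K^2/(p-1)\le e^{-2K^2}$. For $|t|\le2K$,

$$\mathbb Ee^{t(Y-\mathbb EY)}\le1+\tfrac12t^2e^{|t|K}\,\mathbb EY^2\le e^{t^2/2}.$$

For $|t|>2K$, the left side is at most $e^{|t|K}\le e^{t^2/2}$. Thus A.1 and B.3 hold on all of $\mathbb R^p_+$.

Now let $f(x,w):=\mathbb E_\zeta f^0(x+\zeta,w)$, where $\zeta$ has a smooth density supported in $\{\zeta\ge0:\|\zeta\|\le\epsilon/(16K)\}$. Averaging preserves convexity, the Lipschitz bound and B.3. It preserves A.1 by Jensen's inequality. It also gives B.2 and $|f-f^0|\le\epsilon/4$.

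*An exchange argument.* Suppose that $x\in\mathcal X$ satisfies $F(x)\le F(e_1)+\epsilon/2$. Then $F^0(x)\le F^0(e_1)+\epsilon=-9\epsilon$. On the other hand,

$$F^0(x)\ge-10\epsilon x_1+K(\|x\|-1)_+.$$

Hence $x_1\ge0.9$ and $\|x\|\le1.02$. Every other entry of $x$ is then at most $0.5$.

Exchange the entries of $x$ at positions $1$ and $W^1$. The penalty and the norm do not change. The first and last terms of $F_n^0$ increase by at most $10\epsilon$ and $\epsilon$, respectively. The third term decreases by at least $K(0.9-0.5)/n=20\epsilon$. Therefore $F_n$ decreases by at least $9\epsilon-\epsilon/2>0$, and $x$ does not minimize $F_n+\mathcal R$. □

## 5 Some discussions on computation

By Lemma 3, the BSA performs at most $2e^{12\bar d}$ runs. Each run takes $m$ projected subgradient steps, $m$ function evaluations and one sort. If $s$ and $R$ are known, one may choose

$$\bar d=\big\lceil2s\ln(1+L^2R^2/\sigma^2)+2\ln(4/\alpha)\big\rceil.$$

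At fixed confidence, the number of runs is then $O\big((1+L^2R^2/\sigma^2)^{24s}\big)$. This does not depend on $p$, in contrast to the $\binom ps$ supports of an exhaustive search.

The count is still exponential in $s$, and we have not optimized the constants. We therefore do not propose the BSA as a practical solver. Its output also need not be sparse. Theorem 3 concerns global solutions of (3) only, and makes no claim about the stationary points that are also analyzed in [11].

## 6 Conclusion

For convex SP with subgaussian objective values, the factor $\ln p$ in sparse sample size bounds is not intrinsic. The dimension-free sample size is governed, up to absolute constants, by $\sum_i\ln(1+L^2u_i^2/\sigma^2)$ at the solution $u$. Global RSAA solutions also escape the dimension when the noise is bounded on one side. Under subgaussian noise alone, no symmetric penalty matches the optimal bound. We leave open which structured convex programs allow (6) to be attained in polynomial time.
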